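# How Far Can What You Get Be from What You See? The Exact Distributional Generalization of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) training limits how much a model's behavior can differ between training and test data. Kulynych et al. (2022) quantified this by proving that $(\epsilon,\delta)$-DP implies distributional generalization (DG) with parameter $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. We replace this bound with an exact description. For every privacy trade-off function $f$ and every sample size, we characterize all joint laws of training and test histograms that $f$-DP algorithms can attain. From this we obtain the exact region of expected training and test losses, and the optimal DG parameter for every $f$. For $(\epsilon,\delta)$-DP this parameter is $\delta+(1-\delta)\tanh(\epsilon/4)$. We also give tail bounds for a single training run that are asymptotically exact, including constants. Finally, we determine the largest expected absolute generalization gap of a total-variation stable algorithm at every sample size.

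## 1 Introduction

Practitioners inspect many properties of a trained model, such as its accuracy on subgroups, its calibration, and its robustness. Measuring these on the training set is useful only if the measurements carry over to new data. Distributional generalization (Nakkiran and Bansal, 2020) asks for this to hold for all bounded tests of the model.

**From Privacy to Generalization.** Kulynych et al. (2022) derive DG from DP in two steps. Privacy implies total-variation (TV) stability with parameter $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$, and TV stability implies DG with the same parameter. Later work uses the entire privacy curve: under $f$-DP, the expected test loss is at most $1-f(\text{expected training loss})$ (Kulynych et al., 2025; Kulynych and Asoodeh, 2026). Jung et al. (2020) and Steinke et al. (2023) give bounds with explicit constants that hold with high probability. These results leave open which train–test discrepancies a private algorithm can actually produce.

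**One Constraint Suffices.** A private model cannot reliably tell which of two examples was used for training and which is fresh, even given the rest of the training set. This consequence of DP is well known. We show that it is the *only* constraint on the joint law of training and test behavior, because every law that satisfies it is attained by algorithms that are private on all datasets. Questions about worst-case generalization thus become explicit optimization problems, and we solve the main ones.

**Our Contributions.**

1. We characterize the attainable joint laws of training and test histograms under $f$-DP, at every sample size and in the large-sample limit (Theorems 2.2 and 2.4).
2. We find the exact region of expected training and test values, and the optimal DG parameter, for every $f$ (Theorem 2.5 and Corollary 2.6).
3. We prove finite-sample upper and lower tail bounds that coincide as the sample grows (Theorem 2.7).
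4. We find the optimal strong-DG parameter of TV-stable algorithms at every sample size (Theorem 2.8).

## 2 Theory of Exact Distributional Generalization

We begin with the characterization, and then derive its consequences on average and for a single run. The proofs are in Appendix B.

**Notation.** Examples lie in $\mathbb D$ and models in $\Theta$, both standard Borel spaces. A randomized algorithm $\mathcal T$ maps $S=(z_1,\dots,z_n)\sim\mathcal D^n$ to $\theta=\mathcal T(S)$. A *test* is a measurable $\phi:\mathbb D\times\Theta\to[0,1]$. We write $\mathbb E_S\phi$ and $\mathbb E_{\mathcal D}\phi$ for the averages of $\phi(z;\theta)$ over $z\sim S$ and $z\sim\mathcal D$. Both are random variables, and so is

$$\operatorname{gap}(\phi)=\mathbb E_S\phi-\mathbb E_{\mathcal D}\phi .$$

The algorithm satisfies *$\Delta$-DG* if $|\mathbb E\operatorname{gap}(\phi)|\le\Delta$ for all tests, and *$\Delta$-strong DG* if $\mathbb E|\operatorname{gap}(\phi)|\le\Delta$ for all tests.

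**Privacy.** Two datasets are *neighbours* if one is obtained from the other by replacing one example. Throughout, $f:[0,1]\to[0,1]$ is a symmetric trade-off function. That is, $f$ is convex, continuous and non-increasing, with $f(\alpha)\le1-\alpha$ and $f(\beta)=\inf\{\alpha:f(\alpha)\le\beta\}$. For $\gamma\ge1$ let

$$\mathsf H_\gamma(\mu_1\|\mu_2)=\sup_B\,[\mu_1(B)-\gamma\mu_2(B)],\qquad \delta_f(\gamma)=\max_{\alpha}\,[1-f(\alpha)-\gamma\alpha].$$

We write $\mu_1\approx_f\mu_2$ if $\mathsf H_\gamma(\mu_1\|\mu_2)$ and $\mathsf H_\gamma(\mu_2\|\mu_1)$ are at most $\delta_f(\gamma)$ for all $\gamma\ge1$. For random variables, the symbol refers to their laws.

We use two facts from Dong et al. (2022). First, $\mathcal T$ is $f$-DP if and only if $\mathcal T(S)\approx_f\mathcal T(S')$ for all neighbours $S,S'$. Second, $(\epsilon,\delta)$-DP is the case

$$f_{\epsilon,\delta}(\alpha)=\max\{0,\ 1-\delta-e^\epsilon\alpha,\ e^{-\epsilon}(1-\delta-\alpha)\},$$

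in which $\approx_f$ holds if and only if both divergences at $\gamma=e^\epsilon$ are at most $\delta$. An algorithm is *$\delta$-TV stable* if it is $(0,\delta)$-DP.

### 2.1 Which Train–Test Behaviors Are Possible

Let $\Sigma_k$ be the set of distributions on $[k]=\{1,\dots,k\}$. Let $\Sigma_{k,n}\subset\Sigma_k$ consist of those whose probabilities are multiples of $1/n$.

**Definition 2.1.** Given a property $\pi:\mathbb D\times\Theta\to[k]$, the *outcome* of a training run is the pair $(\nu,\hat\nu)\in\Sigma_k\times\Sigma_{k,n}$ of distributions of $\pi(z;\theta)$ under $z\sim\mathcal D$ and under $z\sim S$. A law on $\Sigma_k\times\Sigma_{k,n}$ is *attainable* if it is a weak limit of laws of outcomes of $f$-DP algorithms with sample size $n$. The spaces, the distribution $\mathcal D$ and the property may vary along the sequence.

**Theorem 2.2 (Characterization).** *Let $(\nu,\hat\nu)$ be a random element of $\Sigma_k\times\Sigma_{k,n}$. Given this pair, let $(X_1,\dots,X_n)$ be a uniformly random sequence with histogram $\hat\nu$, and independently let $X_0\sim\nu$. The law of $(\nu,\hat\nu)$ is attainable if and only if*

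$$(\nu,X_1,X_0,X_2,\dots,X_n)\ \approx_f\ (\nu,X_0,X_1,X_2,\dots,X_n).\tag{1}$$

Condition (1) involves neither an algorithm nor a data distribution. It simplifies further once we separate out sampling noise.

**Definition 2.3.** A random pair $(\nu,\rho)$ of distributions on a common space is *admissible* if

$$\mathbb E\,\mathsf H_\gamma(\rho\otimes\nu\,\|\,\nu\otimes\rho)\le\delta_f(\gamma)\quad\text{for all }\gamma\ge1 .$$

**Theorem 2.4 (Decomposition).**

*(a) Let $\mathcal T$ be $f$-DP. Let $\mathcal D_i$ be the conditional law of $z_i$ given $(\theta,z_1,\dots,z_{i-1})$, and put $\mathcal D^*=\frac1n\sum_i\mathcal D_i$. Then $(\mathcal D,\mathcal D^*)$ is admissible. For each test, the remainder $\xi(\phi)=\mathbb E_S\phi-\mathbb E_{\mathcal D^*}\phi$ satisfies*

$$\mathbb E[\xi\mid\theta]=0,\qquad \mathbb E\xi^2\le\frac1{4n},\qquad \mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(8n)}\quad(\lambda\in\mathbb R).$$

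*(b) Let $(\nu,\rho)$ be admissible on $[k]$, and let $\hat\nu$ be the histogram of $n$ conditionally independent draws from $\rho$. Then the law of $(\nu,\hat\nu)$ is attainable.*

*(c) As $n\to\infty$, the weak limits of outcomes of $f$-DP algorithms are exactly the admissible laws on $\Sigma_k^2$.*

### 2.2 Optimal Guarantees on Average

The optimal guarantees depend on a partial Hellinger affinity of the privacy curve,

$$A_f(\alpha)=\int_0^\alpha\sqrt{-f'(x)}\,dx .$$

For $(p,q)\in[0,1]^2$, write $u=\min\{p,q\}$ and $v=1-\max\{p,q\}$. Let $\mathcal R_f$ be the set of pairs $(p,q)$ for which some $\alpha\in[0,\min\{u,v\}]$ satisfies

$$\alpha+f(\alpha)\le u+v\qquad\text{and}\qquad(u-\alpha)(v-\alpha)\ge A_f(\alpha)^2.\tag{2}$$

**Theorem 2.5 (Exact region).** *Fix $n\ge1$. Over all $f$-DP algorithms, data distributions and tests, the set of pairs $(\mathbb E[\mathbb E_{\mathcal D}\phi],\ \mathbb E[\mathbb E_S\phi])$ has closure $\mathcal R_f$.*

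**Corollary 2.6 (Optimal DG).** *Let $\alpha^*$ be the unique solution of $f(\alpha)=\alpha+2A_f(\alpha)$. Every $f$-DP algorithm satisfies $\Delta(f)$-DG, where*

$$\Delta(f)=1-\alpha^*-f(\alpha^*),$$

*and no smaller parameter is valid at any sample size. Two cases are as follows.*

*(a) For $(\epsilon,\delta)$-DP,*

$$\Delta=\delta+(1-\delta)\tanh(\epsilon/4),\qquad \mathcal R_f=\{(p,q):(1-\delta)(|q-p|-\delta)\le(e^\epsilon-1)uv\}.$$

*(b) For $\mu$-Gaussian DP, $\Delta=\Phi(\tau+\mu/2)-\Phi(\tau-\mu/2)$. Here $\Phi$ is the standard normal distribution function and $\tau$ solves*

$$\Phi(\tau-\mu/2)-\Phi(-\tau-\mu/2)=2e^{-\mu^2/8}\,\Phi(-\tau).$$

The parameter of Kulynych et al. (2022) equals $\delta+(1-\delta)\tanh(\epsilon/2)$. Each of their two steps is tight, but composing them loses exactly a factor of two in $\epsilon$.

### 2.3 Optimal Guarantees for a Single Run

For $t\in(0,1]$, put $c_\gamma(t)=t-(\gamma-1)(1-t)^2/4$ and

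$$\eta_f(t)=\max\{\eta\in[0,1]:\ \eta\,c_\gamma(t)\le\delta_f(\gamma)\text{ for all }\gamma\ge1\}.$$

**Theorem 2.7 (Tails).** *Let $\mathcal T$ be $f$-DP, let $\phi_1,\dots,\phi_M$ be tests, and put $G=\max_j|\operatorname{gap}(\phi_j)|$. For $t\in(0,1]$ and $s>0$,*

$$\Pr[G>t+s]\le\eta_f(t)+2Me^{-2ns^2},\qquad \mathbb EG\le\Delta(f)+\sqrt{\frac{\ln(2M)}{2n}} .$$

*For $M=1$ we also have $\mathbb EG\le\Delta(f)+1/(2\sqrt n)$. Conversely, over all $f$-DP algorithms, data distributions and tests,*

$$\sup\ \Pr[\operatorname{gap}(\phi)>t-s]\ \ge\ \eta_f(t)\,(1-e^{-2ns^2}).$$

*Hence $\sup\Pr[|\operatorname{gap}(\phi)|>t]\to\eta_f(t)$ as $n\to\infty$, at every continuity point $t\in(0,1)$ of $\eta_f$. For $(\epsilon,\delta)$-DP, we have $\eta_f(t)=1$ when $t\le\tanh(\epsilon/4)$, and otherwise*

$$\eta_f(t)=\min\left\{1,\ \frac{4\delta}{(1+t)^2-e^\epsilon(1-t)^2}\right\}.\tag{3}$$

In particular, under $(\epsilon,\delta)$-DP, each test satisfies

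$$|\operatorname{gap}(\phi)|\le\tanh(\epsilon/4)+\frac\delta\beta+\sqrt{\frac{\ln(2/\beta')}{2n}}\tag{4}$$

with probability at least $1-\beta-\beta'$, for all $\beta,\beta'\in(0,1)$.

For TV stability, Theorem 2.2 lets us determine the sampling term exactly as well. Let

$$m_n=\max_{p\in[0,1]}\mathbb E\left|\tfrac1n\mathrm{Bin}(n,p)-p\right|\ \le\ \frac1{2\sqrt n}.$$

**Theorem 2.8 (Exact strong DG).** *For every $n\ge1$ and $\delta\in[0,1]$, the supremum of $\mathbb E|\operatorname{gap}(\phi)|$ over $\delta$-TV stable algorithms, data distributions and tests equals $\delta+(1-\delta)m_n$.*

Kulynych et al. (2022) give $4\delta$-strong DG when $n\ge2/\delta^2$. In that range the exact value is at most $1.36\,\delta$.

## 3 Example Applications

Let $\mathcal T$ be $f$-DP throughout this section.

**Entire Histograms.** For a property with $k$ values, such as the cell of a confusion matrix, apply Theorem 2.7 to the $2^k$ tests $\mathbb 1\{\pi\in K\}$ with $K\subseteq[k]$. This gives

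$$\mathbb E\,d_{\mathsf{TV}}(\hat\nu,\nu)\le\Delta(f)+\sqrt{\frac{(k+1)\ln2}{2n}} .$$

The privacy term does not grow with $k$.

**Calibration.** Take labels $y\in\{0,1\}$ and $B$ disjoint bins of predicted scores, with reference values $r_b\in[0,1]$. Let $I_b(z;\theta)$ indicate that the score falls in bin $b$. The binned calibration gap on $S$ is $\operatorname{cgap}(S)=\sum_b|\mathbb E_S\,I_b\cdot(y-r_b)|$, and likewise on $\mathcal D$. For $\sigma\in\{\pm1\}^B$ define the test

$$\phi_\sigma=\tfrac12\Big(1+\sum_b\sigma_bI_b\cdot(y-r_b)\Big).$$

Then $\operatorname{cgap}(S)=2\max_\sigma\mathbb E_S\phi_\sigma-1$, so

$$\mathbb E\,|\operatorname{cgap}(S)-\operatorname{cgap}(\mathcal D)|\le2\Delta(f)+\sqrt{\frac{2(B+1)\ln2}{n}} .$$

The calibration bound of Kulynych et al. (2022) instead multiplies the strong-DG parameter by the number of bins.

**Subgroups.** Condition on which examples belong to a group $g$, and on all examples outside it. What remains is an $f$-DP algorithm on $n_g$ independent examples from that group. For $n_g\ge1$, the expected absolute gap in the group's accuracy, given $n_g$, is therefore at most $\Delta(f)+1/(2\sqrt{n_g})$.

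## 4 An Algorithm which Overfits as Much as Privacy Allows

All of our lower bounds come from one construction. The data distribution is uniform on $[N]$. The model is a table $\theta\in[k]^{[N]\times[n]}$, and the property reads its first column: $\pi(z;\theta)=\theta(z,1)$.

> **Algorithm 1 (Planted table).**
> **Input:** a dataset $S\in[N]^n$ and a target law on $\Sigma_k\times\Sigma_{k,n}$.
>
> 1. Draw $(\nu,\hat\nu)$ from the target law. Draw a uniformly random sequence $X_1,\dots,X_n$ with histogram $\hat\nu$.
> 2. Let $C(S)=\{(z,j): z\text{ occurs at least }j\text{ times in }S\}$. This set has exactly $n$ cells.
> 3. Write $X_1,\dots,X_n$ into the cells of $C(S)$, in lexicographic order.
> 4. Fill all other cells with independent draws from $\nu$, and output the table.

The columns after the first keep the algorithm private on datasets with repeated examples. Appendix B.1 shows that Algorithm 1 is $f$-DP whenever the target satisfies (1), and that its outcome converges to the target as $N\to\infty$.

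## 5 Numerical Comparison

Table 1 evaluates Corollary 2.6. The baseline is the TV-stability parameter $\delta_f(1)$. This is also the DG parameter implied by the nonlinear bound of Kulynych et al. (2025).

| Guarantee | Previous DG parameter | Optimal DG parameter |
|---|---|---|
| $(1,0)$-DP | 0.462 | 0.245 |
| $(1,0.05)$-DP | 0.489 | 0.283 |
| $(4,10^{-5})$-DP | 0.964 | 0.762 |
| $0.5$-Gaussian DP | 0.197 | 0.158 |
| $1$-Gaussian DP | 0.383 | 0.312 |
| $2$-Gaussian DP | 0.683 | 0.588 |

*Table 1: Worst-case expected gap (lower is better).*

The optimum can require more than one point of the privacy curve. Converting $1$-Gaussian DP to the best single $(\epsilon,\delta)$ pair and applying Corollary 2.6(a) gives about $0.33$, compared with the optimal $0.312$.

## 6 Related Work

**Generalization on Average.** The closest results are those of Kulynych et al. (2022, 2025) and Kulynych and Asoodeh (2026). Humphries et al. (2023) obtain the constant $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$ for membership advantage. Exchanging a training example with a fresh one is a standard device (Bousquet and Elisseeff, 2002). Our gain comes from testing the two examples jointly.

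For pure DP, the upper bound $\tanh(\epsilon/4)$ already follows from a comparison of TV distance with the Hilbert projective metric (Cohen and Fausti, 2023). We do not claim that special case as new; see Appendix A.

**Generalization with High Probability.** Dwork et al. (2015) initiated this topic, and Bassily et al. (2016) obtained the optimal order of the bounds. Nissim and Stemmer (2015) showed that a failure probability of order $\delta/t$ is unavoidable. Jung et al. (2020) improved the constants, with leading term $e^\epsilon-1$. Steinke et al. (2023) use a comparison with $\mathrm{Bin}(n,e^\epsilon/(e^\epsilon+1))$, which corresponds to a gap of $\tanh(\epsilon/2)$.

We take the idea of conditioning on the output and a prefix of the sample from the last two papers; see also Rogers et al. (2016). Averaging the resulting posteriors lets us handle every $f$ without a union bound over examples. Max-information bounds (Rogers et al., 2016; Lampert et al., 2026) cover arbitrary events of the dataset and model, which are outside our scope.

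**Tools.** When its entries are independent bits, Algorithm 1 is a version of the unary encoding in RAPPOR (Erlingsson et al., 2014). Writing a convex divergence as a mixture of the $\mathsf H_\gamma$ is classical (see Sason and Verdú, 2016). The binomial identity in Appendix B.5 goes back to de Moivre and underlies Stein's method for the binomial law (see Diaconis and Zabell, 1991).

## 7 Conclusions and Future Work

A single exchange condition describes all joint laws of training and test histograms that privacy permits. It gives optimal on-average guarantees for every privacy curve, asymptotically exact tails, and the exact strong-DG parameter for TV stability.

These statements concern the worst case over algorithms and domains, under replacement of one example. A particular method such as DP-SGD may generalize better, as may any private method on a small domain. At finite $n$, Theorem 2.2 expresses the worst-case tail of a binary test as an optimization problem, which we have not solved in closed form. An analogous characterization for add/remove neighbours is another natural question.

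## A Related Work Details

**Pure DP and the Hilbert Metric.** Under $(\epsilon,0)$-DP, Bayes' rule shows that the density of the posterior of $z_i$ with respect to $\mathcal D$ varies by a factor of at most $e^\epsilon$. The two measures are thus within Hilbert distance $\epsilon$, and Cohen and Fausti (2023) bound their TV distance by $\tanh(\epsilon/4)$. Under approximate or Gaussian DP, the Hilbert distance can be infinite.

**Posterior Sensitivity.** The main lemma of Jung et al. (2020) states that, under $(\epsilon,\delta)$-DP,

$$|\mathbb E[\operatorname{gap}(\phi)\mid\theta]|\le e^\epsilon-1+2\delta/\beta$$

with probability at least $1-\beta$. The end of Appendix B.4 improves the right-hand side to $\tanh(\epsilon/4)+\delta/\beta$.

## B Proofs

The divergence $\mathsf H_\gamma$ is jointly convex and satisfies data processing. Hence $\approx_f$ is preserved by applying the same Markov kernel to both sides, and by mixing with the same weights on both sides.

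### B.1 The Characterization

**Lemma B.1.** *Let $\mathcal T$ be $f$-DP, and let $z_0\sim\mathcal D$ be independent of $(S,\theta)$. Write $S_{-i}$ for $S$ without its $i$th entry. Then*

$$(\theta,z_i,z_0,S_{-i})\approx_f(\theta,z_0,z_i,S_{-i}).$$

*Proof.* Let $S'$ be $S$ with $z_i$ replaced by $z_0$. Conditioning on $z_0,\dots,z_n$ and then mixing gives

$$(\mathcal T(S),z_i,z_0,S_{-i})\approx_f(\mathcal T(S'),z_i,z_0,S_{-i}).$$

The examples are i.i.d., so we may exchange the names $z_i$ and $z_0$ on the right. ∎

*Proof of Theorem 2.2.* **Necessity.** Apply the following kernel to both sides of Lemma B.1: compute $\nu$ from $\theta$, apply $\pi(\cdot;\theta)$ to every example, and shuffle the last $n-1$ values. Mixing over uniform $i$ gives (1) for every actual outcome.

Both laws in (1) depend weakly continuously on the law of $(\nu,\hat\nu)$, because the conditional probabilities of $(X_0,\dots,X_n)$ are continuous in this pair. On a compact metric space, $\mathsf H_\gamma(\mu_1\|\mu_2)$ is the supremum of $\int\psi\,d\mu_1-\gamma\int\psi\,d\mu_2$ over continuous $\psi$ with values in $[0,1]$. It is therefore lower semicontinuous, and (1) passes to weak limits.

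**Sufficiency.** Run Algorithm 1 with a target that satisfies (1). For distinct neighbours $S,S'$ we have $C(S)=C\cup\{c\}$ and $C(S')=C\cup\{c'\}$, where $|C|=n-1$ and $c\ne c'$.

Consider the kernel that takes $(\nu,x,x',x_2,\dots,x_n)$ and builds a table as follows. It writes $x$ in $c$, writes $x'$ in $c'$, writes $x_2,\dots,x_n$ in $C$, and fills the other cells independently from $\nu$. Given $\nu$, the sequence $X_1,\dots,X_n$ is exchangeable and independent of $X_0\sim\nu$. So the kernel maps the two sides of (1) to $\mathcal T(S)$ and $\mathcal T(S')$, respectively. The algorithm is therefore $f$-DP.

Now draw $S$ uniformly. With probability at least $1-n^2/N$ its entries are distinct, and then the training histogram is exactly $\hat\nu$. The test distribution is the histogram of the first column. At least $N-n$ entries of this column are independent draws from $\nu$, so its histogram converges to $\nu$ in probability as $N\to\infty$. ∎

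### B.2 The Decomposition

*Proof of Theorem 2.4.* **(a)** Fix $i$ and $\gamma$, and let $W=(\theta,z_1,\dots,z_{i-1})$. Lemma B.1 gives $(W,z_i,z_0)\approx_f(W,z_0,z_i)$. Given $W$, the last two coordinates have laws $\mathcal D_i\otimes\mathcal D$ and $\mathcal D\otimes\mathcal D_i$, respectively.

Enumerate a countable algebra $B_1=\emptyset,B_2,\dots$ that generates the Borel sets of $\mathbb D^2$. Choosing a maximizing index measurably in $W$ defines an event, so

$$\mathbb E\max_{j\le J}\big[(\mathcal D_i\otimes\mathcal D)(B_j)-\gamma(\mathcal D\otimes\mathcal D_i)(B_j)\big]\le\delta_f(\gamma).$$

As $J\to\infty$, the maximum increases to $\mathsf H_\gamma(\mathcal D_i\otimes\mathcal D\|\mathcal D\otimes\mathcal D_i)$. Thus each $(\mathcal D,\mathcal D_i)$ is admissible. By joint convexity, so is $(\mathcal D,\mathcal D^*)$.

Next,

$$n\,\xi(\phi)=\sum_i\big(\phi(z_i;\theta)-\mathbb E_{\mathcal D_i}\phi\big)$$

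is a sum of martingale differences for the filtration $\sigma(\theta,z_1,\dots,z_i)$, which starts at $\sigma(\theta)$. Conditionally on the past, each difference lies in an interval of length one. Its conditional variance is thus at most $1/4$, and Hoeffding's lemma gives the exponential bound.

**(b)** We may take $X_1,\dots,X_n$ to be independent draws from $\rho$, given $(\nu,\rho)$. The two sides of (1) are then images of $(\nu,\rho,X_1,X_0)$ and $(\nu,\rho,X_0,X_1)$ under a common kernel. In either direction, the divergence $\mathsf H_\gamma$ between these two tuples equals $\mathbb E\,\mathsf H_\gamma(\rho\otimes\nu\|\nu\otimes\rho)$. So (1) holds, and Theorem 2.2 applies.

**(c)** For an actual outcome, let $\rho$ be the image of $\mathcal D^*$ under $\pi(\cdot;\theta)$. By (a) and data processing, $(\nu,\rho)$ is admissible and $\mathbb E\|\hat\nu-\rho\|_1\le k/(2\sqrt n)$. The function $\mathsf H_\gamma(\rho\otimes\nu\|\nu\otimes\rho)$ is continuous on $\Sigma_k^2$, so every limit law is admissible. The converse follows from (b), the law of large numbers, and a diagonal choice of algorithms. ∎

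**Bernoulli Pairs.** We call a random $(P,Q)\in[0,1]^2$ admissible if $(\mathrm{Bern}(P),\mathrm{Bern}(Q))$ is admissible. This means that $\mathbb Eh_\gamma(P,Q)\le\delta_f(\gamma)$ for all $\gamma\ge1$, where

$$\begin{aligned}h_\gamma(p,q)&=\big(q(1-p)-\gamma p(1-q)\big)_++\big(p(1-q)-\gamma q(1-p)\big)_+\\&=\big(|q-p|-(\gamma-1)uv\big)_+ .\end{aligned}\tag{5}$$

For every realization and every measurable $\psi:\mathbb D\to[0,1]$, data processing gives

$$h_\gamma(\mathbb E_{\mathcal D}\psi,\mathbb E_{\mathcal D^*}\psi)\le\mathsf H_\gamma(\mathcal D^*\otimes\mathcal D\,\|\,\mathcal D\otimes\mathcal D^*).\tag{6}$$

Hence $(\mathbb E_{\mathcal D}\psi,\mathbb E_{\mathcal D^*}\psi)$ is admissible even when $\psi$ is chosen using both $S$ and $\theta$.

### B.3 The Exact Region and the Optimal DG Parameter

Write $A=A_f$ and $g(\alpha)=1-\alpha-f(\alpha)$. Let $r$ be the negative of the right derivative of $f$. Then $g$ is concave, $r$ is non-increasing, and

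$$\delta_f(\gamma)=1-f(0)+\int_0^1(r(x)-\gamma)_+\,dx.\tag{7}$$

**Lemma B.2.** *The set of means $(\mathbb EP,\mathbb EQ)$ of admissible pairs is $\mathcal R_f$.*

*Proof.* Both sets are symmetric under exchanging coordinates, so we assume $t=q-p\ge0$. Then $u=p$, $v=1-q$, and the first condition in (2) reads $g(\alpha)\ge t$.

**Necessity.** Let $(P,Q)$ be admissible with means $(p,q)$. Put $a=Q(1-P)$ and $b=P(1-Q)$. Then

$$\mathbb E(a-b)=t,\qquad\mathbb E(a-\gamma b)_+\le\delta_f(\gamma)\quad(\gamma\ge1).$$

In particular $t\le\delta_f(1)=\max g$, so there is a least $\alpha$ with $g(\alpha)\ge t$. We claim that

$$\mathbb Eb\ge\alpha\qquad\text{and}\qquad\mathbb E\sqrt{ab}\ge A(\alpha).\tag{8}$$

This is trivial if $\alpha=0$. Otherwise fix $0<\beta<\alpha$ and put $\gamma_0=r(\beta)$. Since $g(\beta)<t\le g(\alpha)$, concavity gives $\gamma_0>1$. For $\gamma\ge\gamma_0$, the integral in (7) may be restricted to $[0,\beta]$, where $r\ge\gamma_0$. Taking $\gamma=\gamma_0$ gives

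$$t-(\gamma_0-1)\mathbb Eb\le\delta_f(\gamma_0)=g(\beta)-(\gamma_0-1)\beta,$$

and hence $\mathbb Eb\ge\beta$.

Next put $c=\sqrt{\gamma_0}/(\gamma_0-1)$ and $L(\lambda)=(c(\lambda-1)-\sqrt\lambda)_+$. The function $L$ is convex, vanishes exactly on $[0,\gamma_0]$, and has slope tending to $c$. Its second derivative is therefore a nonnegative measure $\omega$ on $[\gamma_0,\infty)$ of mass $c$, and $L(\lambda)=\int(\lambda-\gamma)_+\,\omega(d\gamma)$. By homogeneity,

$$\big(c(a-b)-\sqrt{ab}\big)_+=\int(a-\gamma b)_+\,\omega(d\gamma).$$

This also holds when $b=0$, as both sides then equal $ca$. Taking expectations and using (7),

$$\begin{aligned}ct-\mathbb E\sqrt{ab}&\le\int\delta_f\,d\omega\\&=c(1-f(0))+\int_0^\beta L(r(x))\,dx\\&=c\,g(\beta)-A(\beta).\end{aligned}$$

Thus $\mathbb E\sqrt{ab}\ge A(\beta)$. Letting $\beta\uparrow\alpha$ proves (8).

We have $\mathbb E[PQ]=u-\mathbb Eb$ and $\mathbb E[(1-P)(1-Q)]=v-\mathbb Eb$. It follows that $\alpha\le\min\{u,v\}$, and Cauchy–Schwarz gives

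$$(u-\alpha)(v-\alpha)\ge\mathbb E[PQ]\;\mathbb E[(1-P)(1-Q)]\ge\big(\mathbb E\sqrt{ab}\big)^2\ge A(\alpha)^2 .$$

**Sufficiency.** Suppose (2) holds. Replacing $\alpha$ by the least solution of $g(\alpha)\ge t$ preserves (2).

If $\alpha=0$, put masses $t,u,v$ at $(0,1),(1,1),(0,0)$, respectively. The means are $(p,q)$, and $\mathbb Eh_\gamma=t\le1-f(0)\le\delta_f(\gamma)$.

If $\alpha>0$, then $g(\alpha)=t$ and $r>1$ on $(0,\alpha)$, so $A(\alpha)>0$. Set $\kappa=(u-\alpha)/A(\alpha)$, which is positive by (2). For $x\in(0,\alpha)$ write $w=\sqrt{r(x)}$, and place mass $(1+\kappa w)(1+w/\kappa)\,dx$ at

$$(P,Q)=\left(\frac{\kappa}{\kappa+w},\ \frac{\kappa w}{1+\kappa w}\right).$$

Multiplied by this density, the four products

$$Q(1-P),\qquad P(1-Q),\qquad PQ,\qquad(1-P)(1-Q)$$

become $w^2$, $1$, $\kappa w$ and $w/\kappa$. Add mass $1-f(0)$ at $(0,1)$. Also add mass $v-\alpha-A(\alpha)/\kappa$ at $(0,0)$, which is nonnegative by (2).

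The four products now integrate to $t+\alpha$, $\alpha$, $u-\alpha$ and $v-\alpha$. These sum to one, so the measure is a probability law, and its means are $(p,q)$. By (5) and (7),

$$\mathbb Eh_\gamma(P,Q)=1-f(0)+\int_0^\alpha(r(x)-\gamma)_+\,dx\le\delta_f(\gamma).\qquad∎$$

*Proof of Theorem 2.5.* By Theorem 2.4(a) and (6), the expected test and training values are the means of an admissible pair. They therefore lie in $\mathcal R_f$, which is closed by compactness. Conversely, each point of $\mathcal R_f$ is the mean of an admissible $(P,Q)$. By Theorem 2.4(b), the law of $(P,\mathrm{Bin}(n,Q)/n)$ is attainable with binary tests, and it has the same mean. ∎

*Proof of Corollary 2.6.* The function $f(\alpha)-\alpha-2A(\alpha)$ is continuous and strictly decreasing. It is nonnegative at $0$ and negative at $1$, so $\alpha^*$ exists and is unique.

By the AM–GM inequality, (2) implies

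$$|q-p|=1-u-v\le\min\{g(\alpha),\ 1-2\alpha-2A(\alpha)\}.$$

For $\alpha\ge\alpha^*$, the second term is at most $g(\alpha^*)$. For $\alpha<\alpha^*$, we have $\alpha<\alpha^*\le f(\alpha^*)\le f(\alpha)$. Symmetry of $f$ gives $f(f(\alpha))\le\alpha$, so $g(f(\alpha))\ge g(\alpha)$. Concavity then yields $g(\alpha^*)\ge g(\alpha)$. In both cases $|q-p|\le g(\alpha^*)=\Delta(f)$. Equality holds at $u=v=\alpha^*+A(\alpha^*)$, which satisfies (2).

**(a)** On $[0,(1-\delta)/(1+e^\epsilon)]$ we have $f(\alpha)=1-\delta-e^\epsilon\alpha$ and $A(\alpha)=e^{\epsilon/2}\alpha$. Hence $\alpha^*=(1-\delta)/(1+e^{\epsilon/2})^2$, and

$$\Delta=\delta+(e^\epsilon-1)\alpha^*=\delta+(1-\delta)\tanh(\epsilon/4).$$

For the region, let $t=|q-p|$. The cases $t\le\delta$ and $\epsilon=0$ are immediate. Otherwise put $\alpha=(t-\delta)/(e^\epsilon-1)$. Since $g$ attains its maximum on the interval above, this is the least solution of $g(\alpha)\ge t$ whenever a solution exists. Necessity now follows from the identity

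$$(u-\alpha)(v-\alpha)-e^\epsilon\alpha^2=uv-(1-\delta)\alpha .$$

Conversely, suppose $uv\ge(1-\delta)\alpha$. As $u,v<1-\delta$, we get $\alpha\le\min\{u,v\}$. Then $2\alpha\le u+v=1-\delta-(e^\epsilon-1)\alpha$, so $\alpha$ lies in the interval above, and the identity gives (2).

**(b)** Here $f(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. Substituting $\alpha=\Phi(-\tau-\mu/2)$ gives $f(\alpha)=\Phi(\tau-\mu/2)$, $r(\alpha)=e^{\mu\tau}$, and $A(\alpha)=e^{-\mu^2/8}\Phi(-\tau)$. ∎

### B.4 Tail Bounds

*Proof of Theorem 2.7.* Choose $j$ to maximize $|\mathbb E_{\mathcal D^*}\phi_j-\mathbb E_{\mathcal D}\phi_j|$, and put $P=\mathbb E_{\mathcal D}\phi_j$ and $Q=\mathbb E_{\mathcal D^*}\phi_j$. By (6) this pair is admissible, and

$$G\le|Q-P|+\max_l|\xi(\phi_l)| .$$

In (5) we have $uv\le(1-|q-p|)^2/4$. Therefore $h_\gamma(P,Q)\ge c_\gamma(t)$ whenever $|Q-P|\ge t$. Since $h_\gamma\ge0$, taking expectations for every $\gamma$ gives

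$$\Pr[|Q-P|\ge t]\le\eta_f(t).\tag{9}$$

Because $h_\gamma$ is symmetric, $(\min\{P,Q\},\max\{P,Q\})$ is also admissible. Its mean lies in $\mathcal R_f$ by Lemma B.2, so $\mathbb E|Q-P|\le\Delta(f)$.

Theorem 2.4(a) gives the standard sub-Gaussian estimates

$$\Pr\Big[\max_l|\xi(\phi_l)|\ge s\Big]\le2Me^{-2ns^2},\qquad\mathbb E\max_l|\xi(\phi_l)|\le\sqrt{\frac{\ln(2M)}{2n}},$$

as well as $\mathbb E|\xi(\phi)|\le1/(2\sqrt n)$. This proves the upper bounds.

For the lower bound, let $(P,Q)$ equal $(\frac{1-t}2,\frac{1+t}2)$ with probability $\eta$, and $(0,0)$ otherwise. Then $\mathbb Eh_\gamma=\eta\,(c_\gamma(t))_+$, so the pair is admissible exactly when $\eta\le\eta_f(t)$. Take $\eta=\eta_f(t)$. Hoeffding's inequality gives

$$\Pr\big[\mathrm{Bin}(n,Q)/n-P>t-s\big]\ge\eta_f(t)(1-e^{-2ns^2}).$$

The event is open, so Theorem 2.4(b) and the portmanteau theorem transfer this bound to the supremum over algorithms. Applying the upper bound at $t-s$ and the lower bound at $t+s$, with $s=n^{-1/4}$, gives the limit.

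As in the proof of Theorem 2.4(b), $\mathbb Eh_\gamma$ is the divergence, in either direction, between two fixed laws. For $f_{\epsilon,\delta}$, the pair above is thus admissible exactly when $\eta\,c_{e^\epsilon}(t)\le\delta$. Finally, $4c_{e^\epsilon}(t)=(1+t)^2-e^\epsilon(1-t)^2$, which is positive exactly when $t>t_0=\tanh(\epsilon/4)$. This proves (3). ∎

To obtain (4), note that $c_{e^\epsilon}$ vanishes at $t_0$ and has derivative at least one on $[0,1]$. Hence $\eta_f(t)\le\delta/(t-t_0)$ for $t\in(t_0,1]$. Let $t$ decrease to $t_0+\delta/\beta$; if this value is at least one, (4) is trivial.

For the claim in Appendix A, fix one test. Then $P$ is a function of $\theta$, and $\mathbb E[\operatorname{gap}(\phi)\mid\theta]=\mathbb E[Q\mid\theta]-P$. By (5), $h_\gamma(P,\cdot)$ is convex, so Jensen's inequality shows that $(P,\mathbb E[Q\mid\theta])$ is admissible. Applying (9) to this pair proves the claim.

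### B.5 Exact Strong DG from TV Stability

For $p\in[0,1]$ and $w\in[0,\infty)^{n+1}$, define $m(p)=\mathbb E|\mathrm{Bin}(n,p)/n-p|$ and

$$C_p(w)=\frac1n\sum_{k=0}^{n-1}\big|(1-p)(k+1)w_{k+1}-p(n-k)w_k\big| .$$

**Lemma B.3.** *For all such $p$ and $w$,*

$$\sum_{k=0}^n w_k\,|k/n-p|\le m(p)\sum_{k=0}^n w_k+(1-m(p))\,C_p(w).$$

*Proof.* By continuity we may assume $0<p<1$. Write $m=m(p)$ and $F_k=|k/n-p|$, and let $B$ be the law $\mathrm{Bin}(n,p)$. For $0\le k<n$ put

$$e_k=\frac{p(n-k)B_k}{n}=\frac{(1-p)(k+1)B_{k+1}}{n},$$

and set $e_{-1}=e_n=0$. With $\ell_k=w_k/B_k$, we have

$$(k/n-p)B_k=e_{k-1}-e_k,\qquad C_p(w)=\sum_{k=0}^{n-1}e_k|\ell_{k+1}-\ell_k| .$$

Decompose $\ell$ into the indicators of its level sets $\{\ell>\lambda\}$, and each level set into maximal intervals. Both sides of the lemma are additive under this decomposition. So it suffices to treat $\ell=\mathbb 1_J$ with $J=\{i,\dots,j\}$. In that case $C_p(w)$ equals $C=e_{i-1}+e_j$.

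*Case 1: $i\ge np$ or $j\le np$.* Telescoping gives $\sum_JB_kF_k=|e_{i-1}-e_j|\le C$. Also $\sum_JB_kF_k\le B(J)$. Combining these with weights $1-m$ and $m$ proves the claim.

*Case 2: $i<np<j$.* Telescoping gives $\sum_{k<i}B_kF_k=e_{i-1}$ and $\sum_{k>j}B_kF_k=e_j$. Hence $\sum_JB_kF_k=m-C$, and the claim becomes

$$m\,(1-B(J))\le(2-m)\,C.\tag{10}$$

Each side of the mean contributes $m/2$ to $\sum_kB_kF_k$. As $F_k\le1$, we get $B(k>np)\ge m/2$, and so $B(k<np)\le1-m/2$. The $B$-average of $F$ over $\{k<np\}$ is therefore at least $m/(2-m)$. Since $F$ decreases on that set, the same bound holds on every nonempty initial segment. Thus $m\,B(k<i)\le(2-m)e_{i-1}$. Symmetrically, $m\,B(k>j)\le(2-m)e_j$. Adding these gives (10). ∎

*Proof of Theorem 2.8.* We first reduce to binary tests. Attach to each example an independent uniform $U\in[0,1]$, which the algorithm ignores, and replace $\phi$ by $\mathbb 1\{U\le\phi\}$. Stability and the test mean are unchanged. By Jensen's inequality, $\mathbb E|\operatorname{gap}|$ does not decrease.

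For a binary test, let $P=\mathbb E_{\mathcal D}\phi$, $K=n\,\mathbb E_S\phi$, and $w_k=\Pr[K=k\mid P]$. In (1), replace $X_2,\dots,X_n$ by their sum. Given $P=p$, the left-hand law assigns to $(1,0,k)$ and $(0,1,k)$ the probabilities

$$\frac{(1-p)(k+1)w_{k+1}}n\qquad\text{and}\qquad\frac{p(n-k)w_k}n .$$

The right-hand law exchanges these two probabilities and agrees with the left-hand law elsewhere. Their TV distance is therefore $\mathbb E\,C_P(w)$, and Theorem 2.2 gives $\mathbb E\,C_P(w)\le\delta$.

Each $C_p(w)$ is a conditional TV distance, so it is at most one. We may thus replace $m(p)$ by $m_n\ge m(p)$ in Lemma B.3. Averaging over $P$,

$$\mathbb E|\operatorname{gap}(\phi)|\le m_n+(1-m_n)\delta=\delta+(1-\delta)m_n .$$

For the lower bound, let $p^*$ maximize $m(p)$. Take $(P,Q)=(0,1)$ with probability $\delta$, and $(p^*,p^*)$ otherwise. Then $\mathbb Eh_\gamma=\delta$ for all $\gamma\ge1$, so the pair is admissible for $f_{0,\delta}$. By Theorem 2.4(b), the law of $(P,\mathrm{Bin}(n,Q)/n)$ is attainable. Its expected absolute gap is $\delta+(1-\delta)m_n$. ∎
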